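\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\Ex}{\mathbb E}
\begin{document}

\title{Preconditioning Least Squares by Step Sizes Alone\\
in Periodic Sketched Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic sketched ISTA alternates exact gradient updates with cheap updates
computed from one fixed sketch. It stores no past gradient and has no
correction term, so every cheap update pulls the iterate toward the wrong
solution. This paper shows that, for least squares, the step sizes alone can
turn the sketch into a preconditioner. Assume that the sketched Hessian
dominates the exact one up to a constant factor. We give closed-form step
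sizes, depending on one random scalar, for which $T$ updates, only $K$ of them
exact, leave an expected excess loss of order $1/T^2+1/\sqrt K$. The first term
is the optimal rate for $T$ exact gradients, and the second multiplies the bias
of the sketch. If the two Hessians are equivalent and have condition number
$\kappa$, the bias can be reduced by a factor $\epsilon$ with $O(1/\epsilon)$
exact updates, whatever $\kappa$ is. Without interleaving,
$\Omega(\sqrt\kappa)$ are needed. The proof shows that a generating function of
the iteration solves a preconditioned form of Nesterov's differential equation.
Step sizes tuned to the spectrum of the sketch give the linear rate of
sketch-and-precondition. For sparse recovery, we show that a polylogarithmic
number of exact updates can carry out one sketched Newton step on the support
of a nondegenerate sketched LASSO solution. All results assume exact arithmetic.
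\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} linear inverse problems in imaging and wireless
communication are usually solved by iterations whose cost is dominated by
products with the observation matrix. ISTA (Iterative Shrinkage-Thresholding
Algorithm) \cite{ddd} is a standard example. Deep unfolding \cite{gl} lowers
the number of iterations by learning their parameters. Sketching \cite{woodruff}
lowers the cost of each iteration by replacing the matrix with one that has
fewer rows.

Tokumura, Nakai-Kasai, and Wadayama \cite{tnw} combined the two ideas in
DU-PSISTA (Deep Unfolded-Periodic Sketched ISTA). It uses the exact gradient
once in every $P$ iterations and a fixed sketch otherwise, and it learns only
step sizes and thresholds. In their experiments, accuracy deteriorates as $P$
grows. Their analysis bounds the distance to the signal by a contraction term
plus a floor. This leaves a basic question about the architecture: can scalar
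parameters make the cheap updates do almost all of the work, while a few exact
updates determine the answer?

With additional memory, this division of labor is well understood.
Sketch-and-precondition \cite{rt,lsrn}, the iterative Hessian sketch \cite{pw},
and gradient sliding under similarity \cite{kov} keep an exact gradient while
they solve a subproblem built from the cheap model. They converge linearly, at a
rate per exact gradient that is governed by the quality of that model.
DU-PSISTA keeps nothing but its iterate. A run of sketched updates long enough
to move the slow directions erases what earlier exact updates achieved in the
fast ones. A related trade-off between conditioning and bias is known for
uncorrected local updates in federated learning \cite{ck}.

Step sizes are known to substitute for one kind of memory, namely momentum.
Young's Chebyshev steps \cite{young} do so for quadratics, and they resemble the
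steps found by deep unfolding \cite{tw}. Their order controls sensitivity to
gradient errors \cite{agz}. Silver step sizes give partial acceleration for
convex and composite problems \cite{ap,ba}. These results concern gradients of
a single objective. To our knowledge, no earlier schedule of step sizes obtains
preconditioning from a second, biased objective.

In this paper, we answer the question affirmatively for least squares, which is
DU-PSISTA with zero thresholds, and partially for sparse recovery. The
contributions are as follows.
\begin{itemize}
\item We give a periodic schedule in closed form. If the sketched Hessian
dominates the exact one up to a constant factor, its expected excess loss is the
sum of an accelerated term that counts \emph{all} updates and a bias term that
decays with the number of exact updates, independently of the condition number
(Theorem~\ref{thm:main}).
\item We identify the mechanism. Inverse-square step sizes make a generating
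function of the iteration satisfy Nesterov's differential equation, with the
sketch appearing only as a preconditioner (Lemma~\ref{lem:ode}). The identity is
exact, and the two Hessians need not commute.
\item If the Hessians are equivalent and positive definite, and the step sizes
may depend on the eigenvalues of the sketched one, the architecture attains the
linear rate of preconditioned Chebyshev iteration (Theorem~\ref{thm:tuned}).
\item With soft thresholding, also in under-determined systems, an aperiodic
schedule corrects a nondegenerate sketched LASSO solution by one approximate
Newton step. It uses polylogarithmically many exact updates in the restricted
condition number (Theorem~\ref{thm:lasso}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:method} presents the
schedule, and Section~\ref{sec:analysis} states the convergence results.
Section~\ref{sec:compare} compares them with other schedules, and
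Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Periodic Sketched ISTA}
Let $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, and let
$S\in\mathbb R^{l\times m}$ be a fixed sketching matrix. Put
\[
f(x)=\tfrac12\|Ax-y\|^2,\quad g(x)=\tfrac12\|SAx-Sy\|^2,\quad
H=A\tp A,\quad B=(SA)\tp SA .
\]
The OGU (Original Gradient Update) and the SGU (Sketched Gradient Update) of
\cite{tnw} are
\[
x^{(t+1)}=\mathcal S_{\lambda_t}\big(x^{(t)}-\eta_t\nabla f(x^{(t)})\big),
\qquad
x^{(t+1)}=\mathcal S_{\lambda_t}\big(x^{(t)}-\eta_t\nabla g(x^{(t)})\big),
\]
respectively, where $\mathcal S_\lambda$ is entrywise soft thresholding. A
\emph{schedule} specifies in advance the type, step size $\eta_t$, and threshold
$\lambda_t$ of every update. It has \emph{period} $P$ if the OGUs occur at
$t=1,P+1,2P+1,\ldots$.

Except in Theorem~\ref{thm:lasso}, all thresholds are zero. Write
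$\|v\|_H=\|H^{1/2}v\|$, and define $\|v\|_B$ likewise. Fix a minimizer $x^*$ of
$f$ and a minimizer $x^S$ of $g$, and set
\[
d=x^S-x^*,\qquad E(x)=f(x)-f(x^*)=\tfrac12\|x-x^*\|_H^2,\qquad
\Delta=g(x^*)-g(x^S)=\tfrac12\|d\|_B^2 .
\]
Both $\Delta$ and $E(x^S)$ measure the bias of the sketch. An OGU maps the error
$e=x-x^*$ to $(I-\eta H)e$. A block of SGUs with step sizes $\alpha_j$ acts as
\begin{equation}\label{eq:block}
e\mapsto \Pi e+(I-\Pi)d,\qquad \Pi=p(B),\qquad p(b)=\prod_j(1-\alpha_jb).
\end{equation}

\subsection{Deep Unfolding}
Deep unfolding selects a schedule by minimizing a loss averaged over a
distribution of instances. A random schedule that is good in expectation on
every instance is therefore enough to bound the optimal training loss. We use
randomness in this way, and take $E$ as the loss.

\subsection{Sketching}\label{sec:sketch}
Let $L>0$ and $\mu\ge0$ satisfy $\mu I\preceq B\preceq LI$. Put $\kappa=L/\mu$,
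with $\kappa=\infty$ if $\mu=0$. We use one of two assumptions, with a constant
$\chi>1$.

\begin{assumption}\label{as:one}
$H\preceq\chi(B+\gamma I)$ for some $\gamma\ge0$.
\end{assumption}

\begin{assumption}\label{as:two}
$\mu>0$ and $\chi^{-1}B\preceq H\preceq\chi B$.
\end{assumption}

Neither restricts the size of the condition number. If $A$ has full column rank,
a Gaussian sketch whose size $l$ exceeds a constant multiple of $n$ satisfies
Assumption~\ref{as:two} with $\chi=2$ and gives $E(x^S)=O(n/l)f(x^*)$, with
probability at least $0.99$ \cite{woodruff}. Assumption~\ref{as:one} also covers
singular $H$. For it, $l=O(1+\operatorname{tr}H(H+\gamma I)^{-1})$ rows suffice
when $\gamma>0$ \cite{cnw}. From now on $S$ is fixed.

\section{Proposed Method}\label{sec:method}

The schedule has $K\ge2$ periods of length $P\ge2$, so it has $T=KP$ updates.
The update rules of \cite{tnw} are unchanged.

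\subsection{Sketched Updates}
Draw one scalar $\xi$ uniformly from $[1/2,1]$. In every period, the SGUs use
the step sizes
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{\xi^2}{L\sin^2(j\pi/P)},\qquad j=1,\ldots,P-1 .
\end{equation}
Then $p$ is a Fej\'er kernel. Apart from an oscillating factor, it is
proportional to $1/b$.

\begin{lemma}\label{lem:fejer}
Let $\theta=\xi^2P^2/L$, $b\in[0,L]$, and $\varphi=\arcsin(\xi\sqrt{b/L})$. Then
\begin{enumerate}
\item[(i)] $\theta b\,p(b)=\sin^2(P\varphi)$;
\item[(ii)] $0\le p(b)\le(1+\theta b/4)^{-1}$;
\item[(iii)] if $\theta b\le1$, then $(1-p(b))/p(b)\le\theta b/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sin^2(P\varphi)/(P^2\sin^2\varphi)$ is a polynomial of degree
$P-1$ in $\sin^2\varphi$. It equals $1$ at zero, and its roots, with
multiplicity, are $\sin^2(j\pi/P)$. Hence it equals $p(b)$, which gives (i) and
$p\ge0$.

Since $\sum_j\sin^{-2}(j\pi/P)=(P^2-1)/3$, we have
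$\theta/4\le\sum_j\alpha_j\le\theta/3$. If $\varphi\le\pi/P$, all factors of $p$
lie in $[0,1]$, so $p(b)\le e^{-\theta b/4}$. Otherwise
$\theta b=P^2\sin^2\varphi\ge4$, and $p(b)\le1/(\theta b)$ by (i). Both cases
give (ii). If $\theta b\le1$, then $p(b)\ge1-b\sum_j\alpha_j\ge1-\theta b/3$,
which gives (iii).
\end{proof}

\subsection{Original Updates}
Number the periods backward, so that $k=K$ is the first and $k=1$ is the last.
The OGU of period $K$ has step size zero. The OGU of period $k<K$ has step size
\begin{equation}\label{eq:beta}
\beta_k=\frac{\Lambda}{k(k+1)},\qquad \Lambda=\frac{c_0T^2}{\chi L},
\end{equation}
where $c_0=10^{-6}$. We make no attempt to optimize absolute constants.
Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[h]
\caption{Periodic sketched iteration with inverse-square steps}\label{alg}
\begin{algorithmic}
\REQUIRE $x^{(1)}$, $A$, $y$, $SA$, $Sy$, $K$, $P$, $L$, $\chi$
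\STATE Draw $\xi$ and set $x=x^{(1)}$
\FOR{$k=K,K-1,\ldots,1$}
\STATE \textbf{if} $k<K$ \textbf{then} $x\leftarrow x-\beta_kA\tp(Ax-y)$
\FOR{$j=1,\ldots,P-1$}
\STATE $x\leftarrow x-\alpha_j(SA)\tp(SAx-Sy)$
\ENDFOR
\ENDFOR
\ENSURE $x^{(T+1)}=x$
\end{algorithmic}
\end{algorithm}

To explain \eqref{eq:beta}, define $\beta_k$ by that formula for all $k\ge1$,
and put
\begin{equation}\label{eq:Q}
Q_0=I,\qquad Q_k=Q_{k-1}\Pi(I-\beta_kH).
\end{equation}
Let $e^{(t)}=x^{(t)}-x^*$. Unrolling \eqref{eq:block} gives
\begin{equation}\label{eq:unroll}
e^{(T+1)}=Q_{K-1}\Pi e^{(1)}+\sum_{k=0}^{K-1}Q_k(I-\Pi)d .
\end{equation}
Each period injects the bias $(I-\Pi)d$. The individual terms of the sum can be
exponentially large in $K$, so any useful bound has to exploit cancellation
among them. The next lemma exhibits it.

\begin{lemma}\label{lem:ode}
The function $Y(z)=\big(\sum_{k\ge0}Q_kz^k\big)(I-z\Pi)$ extends analytically to
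$\mathbb C\setminus[1,\infty)$ and satisfies
\begin{equation}\label{eq:ode}
(zY)''=-\Lambda\,YW_zH,\qquad Y(0)=I,\qquad W_z=\Pi(I-z\Pi)^{-1}.
\end{equation}
Moreover, $e^{(T+1)}$ is the coefficient of $z^{K-1}$ in
\begin{equation}\label{eq:coef}
Y(z)(I-z\Pi)^{-1}\Big(\Pi e^{(1)}+\frac{(I-\Pi)d}{1-z}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $0\preceq\Pi\preceq I$ and $\sum_k\beta_k=\Lambda$, the matrices $Q_k$ are
bounded in $k$, and the series converges for $|z|<1$. By \eqref{eq:Q},
\begin{equation}\label{eq:Y}
Y(z)=I-\sum_{k\ge1}\beta_kQ_{k-1}\Pi Hz^k .
\end{equation}
Using $k(k+1)\beta_k=\Lambda$, we obtain
\[
(zY)''=-\Lambda\sum_{k\ge1}Q_{k-1}z^{k-1}\Pi H=-\Lambda YW_zH .
\]
This linear equation has analytic coefficients outside $\{0\}\cup[1,\infty)$,
and $Y$ is analytic at $0$. Continuation along rays from $0$ gives the
extension. The last claim restates \eqref{eq:unroll}.
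\end{proof}

With $z=t^2/4$, equation \eqref{eq:ode} becomes
$\ddot Y+(3/t)\dot Y+\Lambda YW_zH=0$. This is the differential equation of Su,
Boyd, and Cand\`es \cite{sbc} for Nesterov's method, with the exact Hessian $H$
and the preconditioner $W_z$. It has no forcing term from the bias. Unlike in
\cite{sbc}, no small-step limit is taken: time is the variable of the generating
function.

The preconditioner vanishes at the roots of $p$. The purpose of $\xi$ is to keep
most of $d$ away from the corresponding eigenvectors.

\subsection{Computational Complexity}
As in \cite{tnw}, we exclude the one-time computation of $SA$ and $Sy$.
Algorithm~\ref{alg} then costs $O(Kmn+Tln)$ operations and carries one vector
from each update to the next.

\section{Convergence Analysis}\label{sec:analysis}

The following theorem is the main result. It is proved in
Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
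Suppose that Assumption~\ref{as:one} holds and that $KP^2\gamma\le L$, which is
automatic when $\gamma=0$. For every $y$ and $x^{(1)}$, Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:main}
\Ex_\xi E(x^{(T+1)})\le
C\chi\left(\frac{L\|x^{(1)}-x^*\|^2}{T^2}+\frac{\sqrt R}{K}\,\Delta\right),
\qquad R=\min\Big\{K,\ 1+\frac{16\kappa}{P^2}\Big\},
\end{equation}
where $C$ is an absolute constant. In particular, the coefficient of $\Delta$ is
at most $C\chi/\sqrt K$.
\end{theorem}

The order of the first term cannot be improved, even if all $T$ gradients are
exact and momentum is allowed \cite[Sec.~2.1]{nesterov}. When $\gamma=0$, the
period may be arbitrarily long. Three corollaries follow.

\begin{corollary}\label{cor:free}
Under Assumption~\ref{as:two}, take $P=\max\{2,\lceil\sqrt\kappa\rceil\}$. Then
\[
\Ex E(x^{(T+1)})\le5C\chi^2\left(\frac{E(x^{(1)})}{K^2}+\frac{E(x^S)}{K}\right).
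\]
Thus, starting from $x^S$, the expected excess loss is reduced by a factor
$\epsilon$ with $O(\chi^2/\epsilon)$ OGUs, for every $\kappa$ and every dimension.
\end{corollary}

\begin{proof}
Assumption~\ref{as:two} gives
\begin{equation}\label{eq:conv}
L\|x-x^*\|^2\le2\chi\kappa E(x),\qquad \Delta\le\chi E(x^S).
\end{equation}
Apply Theorem~\ref{thm:main} with $\gamma=0$, $T^2\ge K^2\kappa$, and $R\le17$.
\end{proof}

\begin{corollary}\label{cor:restart}
Under Assumption~\ref{as:two}, for all integers $J,K\ge1$ there is a
concatenation of $J$ independent runs of Algorithm~\ref{alg} with at most
$2K+2J$ OGUs and $O(J\chi\sqrt\kappa+K)$ updates in total, whose output
$\hat x$ satisfies
\[
\Ex E(\hat x)\le2^{-J}E(x^{(1)})+\frac{4C\chi^2}{\sqrt K}E(x^S).
\]
\end{corollary}

\begin{proof}
Let $T_0=\lceil2\chi\sqrt{C\kappa}\rceil$. For $i=J-1,\ldots,0$, run the
algorithm with $K_i=\max\{2,\lceil2^{-i}K\rceil\}$ periods of length
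$\max\{2,\lceil T_0/K_i\rceil\}$. By \eqref{eq:main} and \eqref{eq:conv}, run $i$
halves the expected excess loss and adds at most
$C\chi^22^{i/2}K^{-1/2}E(x^S)$. The later runs multiply this addition by
$2^{-i}$, and $\sum_i2^{-i/2}<4$. Finally, $K_i\le2^{-i}K+2$, and run $i$ has at
most $T_0+2K_i$ updates.
\end{proof}

For example, take a Gaussian sketch as in Section~\ref{sec:sketch}, with $\mu$
and $L$ the extreme eigenvalues of $B$. Consider the target
$\Ex E\le(n/m)f(x^*)$, which is the order of the statistical error of least
squares under white noise. Then $K=O((m/l)^2)$ suffices. If $m/n$ is large enough
to allow $l=m\kappa^{-1/6}$, the total cost is $O(mn\kappa^{1/3}J)$. Chebyshev
iteration with exact gradients costs $O(mn\kappa^{1/2}J)$.

\begin{corollary}
Consider any distribution of instances that satisfy the hypotheses of
Theorem~\ref{thm:main} with common parameters. Some deterministic schedule of
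period $P$ has average excess loss at most the average of the right-hand side of
\eqref{eq:main}.
\end{corollary}

\begin{proof}
Average \eqref{eq:main} over the instances, exchange the two expectations, and
choose a value of $\xi$ that is no worse than the mean.
\end{proof}

So far the step sizes use only scalar bounds on the matrices. If they are tuned
for one fixed sketch, the convergence becomes linear.

\begin{theorem}\label{thm:tuned}
Under Assumption~\ref{as:two}, for every $K\ge1$ there is a schedule of period
at most $n+1$, with $K+1$ periods and $K$ nonzero OGUs, whose output satisfies
\[
E(\hat x)\le4\Big(\frac{\chi-1}{\chi+1}\Big)^{2K}E(x^S)
\]
for all $y$ and $x^{(1)}$. Its step sizes are nonnegative and depend only on
$K$, $\chi$, and the eigenvalues of $B$.
\end{theorem}

\begin{proof}
Let $b_1,\ldots,b_\nu$ be the distinct eigenvalues of $B$. Let $h$ be the
polynomial of degree at most $\nu$ with $h(0)=0$ and $h(b_i)=1/b_i$. For small
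$\omega\ge0$, the polynomial
\[
p_\omega(b)=\prod_i(1-b/b_i)+\omega h(b)
\]
has $\nu$ simple positive roots and $p_\omega(0)=1$. It is therefore the
polynomial of a block of $\nu$ SGUs with positive steps, and
$p_\omega(B)=\omega B^{-1}$.

Let $r$ be the degree-$K$ Chebyshev polynomial of the interval $[1/\chi,\chi]$,
normalized by $r(0)=1$. On this interval, $\max|r|<2q^K$, where
$q=(\chi-1)/(\chi+1)$. Since its roots are positive, we can write
$r(t)=1+\sum_{k=1}^K(-1)^kc_1\cdots c_kt^k$ with $c_k>0$.

In the first period, use a zero OGU and the block $p_0$, which produces $x^S$.
Then, for $k=K,\ldots,1$, use an OGU with step size $c_k/\omega$ followed by the
block $p_\omega$. This period acts as
\[
e\mapsto d-c_kB^{-1}He+\omega B^{-1}(e-d).
\]
By Horner's rule, the matrix that maps $d$ to the final error tends to
$r(B^{-1}H)$ as $\omega\to0$. The convergence is uniform over the compact set of
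admissible pairs $(B,H)$ with the given eigenvalues of $B$. The matrix $B^{-1}H$
is self-adjoint for the $H$-inner product, with spectrum in $[1/\chi,\chi]$.
Hence the limit has $H$-norm at most $\max|r|<2q^K$, and a small $\omega$ gives
the claim.
\end{proof}

For fixed $\chi$, this reduces $E(x^S)$ by a factor $\epsilon$ in
$O((mn+ln^2)\log(1/\epsilon))$ operations, once the steps are tuned. The rate per
exact gradient is that of the preconditioned Chebyshev iteration in \cite{lsrn}.

We now turn on the thresholds. For an index set $\Omega$, let $B_\Omega$ and
$H_\Omega$ denote principal submatrices. The next assumption allows $l<m<n$. In
it, $\mu$ and $\kappa=L/\mu$ refer to the restricted matrix.

\begin{assumption}\label{as:lasso}
We have $B\preceq LI$. For some $\tau>0$, the function $g(x)+\tau\|x\|_1$ has a
minimizer $\tilde x$ with nonempty support $\Omega$, such that
$|\nabla_jg(\tilde x)|<\tau$ for $j\notin\Omega$. For some $\mu>0$ and
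$\delta\in[0,1)$,
\[
B_\Omega\succeq\mu I,\qquad
(1-\delta)B_\Omega\preceq H_\Omega\preceq(1+\delta)B_\Omega .
\]
\end{assumption}

Let $x^\circ$ minimize the \emph{exact} loss $f$ among vectors supported on
$\Omega$. It is the oracle estimator if $\Omega$ is the true support.

\begin{theorem}\label{thm:lasso}
Let $\epsilon\in(0,1/2)$. There is a sequence of aperiodic schedules, indexed by
$N$ and depending only on $\mu,L,\tau,\epsilon$, with positive step sizes and
\[
O\big(\log(1/\epsilon)\log(\kappa/\epsilon)\big)
\]
OGUs each, that has the following property. Under Assumption~\ref{as:lasso}
there is a vector $\bar x$, supported on $\Omega$, with
\[
\|\bar x-x^\circ\|_B\le(\delta+2\epsilon)\|\tilde x-x^\circ\|_B .
\]
From any starting point, the outputs converge as $N\to\infty$ to the vector
obtained from $\bar x$ by zeroing the entries whose signs are opposite to those
of $\tilde x$.
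\end{theorem}

The proof is in Appendix~\ref{app:lasso}. The vector $\bar x$ is a classical
one-step estimator \cite[Sec.~5.7]{vdv} with the sketched Hessian. The theorem
shows that it can be computed without storing a gradient or knowing $\Omega$.

\section{Comparison with Other Schedules}\label{sec:compare}

Two natural restrictions on the schedule destroy the independence of $\kappa$ in
Corollary~\ref{cor:free}. The first is the usual stable range of step sizes,
which is used for the contraction argument in \cite{tnw}. The second is to use
the sketch only as a warm start. The arguments are classical, and we include
them for completeness.

\begin{proposition}
Let $\kappa\ge2$ and $K\ge1$. For each case below there is an instance with
$B=H$ and $E(x^S)>0$ on which every such schedule with at most $K$ OGUs and zero
thresholds, started at $x^S$, obeys the stated bound.
\begin{enumerate}
\item[(a)] If all step sizes lie in $[0,2/L]$, then
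$E(\hat x)\ge(1-2K/\kappa)_+^2E(x^S)$.
\item[(b)] If no SGU follows an OGU, then
$E(\hat x)\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2K}E(x^S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Any $B=H\succ0$ and any $d$ can be realized. Stack two copies of $(H/2)^{1/2}$ to
form $A$, take $S=[\sqrt2I\ \ 0]$, and choose $y$ accordingly.

For (a), let $d$ be an eigenvector with eigenvalue $\mu$. The iterate stays on
the segment between $x^S$ and $x^*$. An SGU does not move it toward $x^*$, and an
OGU moves it by at most $2\|d\|/\kappa$.

For (b), the final error is $r(H)d$ with $\deg r\le K$ and $r(0)=1$. Let the
eigenvalues $b_i$ be the $K+1$ extremal points of the Chebyshev polynomial of
$[\mu,L]$, with Lagrange polynomials $h_i$. Take $b_id_i^2=|h_i(0)|$. Then
$Z=\sum_i|h_i(0)|$ is the absolute value at $0$ of that Chebyshev polynomial,
normalized to have maximum modulus $1$ on $[\mu,L]$. Hence
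$Z\le\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^K$. Applying Cauchy--Schwarz to
$1=\sum_ih_i(0)r(b_i)$ gives $E(\hat x)\ge Z^{-2}E(x^S)$.
\end{proof}

Thus these classes need $\Omega(\kappa)$ and $\Omega(\sqrt\kappa)$ OGUs to halve
the bias, even with random or learned steps. The gain in
Theorem~\ref{thm:main} comes from interleaving the two updates and allowing long
steps. The learned schedules in \cite{tnw} also take their larger steps at the
OGUs. We do not claim that training finds the schedules constructed here.

\section{Conclusions}\label{sec:conc}

For least squares, periodic alternation between exact and sketched gradients can
be accelerated, preconditioned, and debiased by its step sizes alone. When the
sketch is spectrally equivalent to the full problem, the number of exact
gradients needed for a given relative accuracy does not depend on the condition
number.

These results describe what the architecture can express in exact arithmetic, and
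we report no experiments. Our constants are large. Rounding errors can be
amplified exponentially in $K$, and the amplification inside a block depends on
the order of its steps. Theorems~\ref{thm:tuned} and \ref{thm:lasso} also use
extreme step sizes. Methods with memory remain preferable when they are allowed.

Two questions are left open. We do not know whether a schedule that ignores the
spectrum can beat the rate $1/K$ uniformly in $\kappa$ and the dimension. We also
do not know whether the factor $\delta$ in Theorem~\ref{thm:lasso} can be removed.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $C_1,C_2,\ldots$ are absolute constants, and $\tp$ denotes
transposition without conjugation. We fix $\xi$ until Step 5. We also fix a real
unit vector $a$ and bound $a\tp H^{1/2}e^{(T+1)}$. Define
\[
w(z)=a-\sum_{k\ge1}\beta_kH^{1/2}\Pi Q_{k-1}\tp H^{1/2}a\,z^k .
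\]
By \eqref{eq:Y}, $Y(z)\tp H^{1/2}a=H^{1/2}w(z)$. The computation in
Lemma~\ref{lem:ode} shows that $w$ extends to $\mathbb C\setminus[1,\infty)$, and
that $v=zw$ and $u=v'$ satisfy
\begin{equation}\label{eq:uv}
u'=-M_zw,\qquad M_z=\Lambda H^{1/2}W_zH^{1/2},\qquad v(0)=0,\quad u(0)=a .
\end{equation}
Put $z_0=1-1/K\ge1/2$, and define
\[
W=W_{z_0},\qquad F=\sqrt\Lambda\,W^{1/2}H^{1/2},\qquad
D_z=(I-z_0\Pi)(I-z\Pi)^{-1}.
\]
Then $M_z=F\tp D_zF$. The matrices $\Pi$, $W_z$, and $D_z$ are functions of $B$
and commute with each other.

\emph{Step 1: energy on the real axis.}
Let $\rho=\|\Pi\|\le1$. For $0\le z\le z_0$,
\[
0\preceq W_z'=W_z^2\preceq\frac{\rho}{1-\rho z}W_z .
\]
Adapting the Lyapunov function of \cite{sbc}, set
$V=\|u\|^2+z\,w\tp M_zw$. Since $zw'=u-w$,
\[
V'=-w\tp M_zw+z\,w\tp M_z'w\le\frac{\rho}{1-\rho z}V .
\]
As $V(0)=1$, we get $V(z)\le1/(1-\rho z)$. Now
$1-\rho z_0\ge\max\{1/K,1-\rho\}$. Lemma~\ref{lem:fejer}(ii) and
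$\theta\ge P^2/(4L)$ give $\rho\le(1+\mu P^2/(16L))^{-1}$. Hence $V(z_0)\le R$,
and
\begin{equation}\label{eq:init}
\|u(z_0)\|^2+\|Fv(z_0)\|^2\le R,\qquad
\|v(z_0)\|\le\int_0^1\frac{dz}{\sqrt{1-z}}=2 .
\end{equation}

\emph{Step 2: a contour.}
We extract the coefficient in \eqref{eq:coef} with a contour that is dented near
the singularity, as in singularity analysis \cite{fo}. Let $\Gamma$ be the closed
polygon with successive vertices
\[
z_0,\quad z_0+2+2i,\quad -2+2i,\quad -2-2i,\quad z_0+2-2i .
\]
It surrounds $0$, and $[1,\infty)$ lies outside it. On each of its upper and
lower halves, let $r\le10$ be the arc length from $z_0$. We claim that on
$\Gamma$,
\begin{equation}\label{eq:geom}
|z|^{-K}\le4e^{-Kr/15},\qquad
|1-zt|\ge\tfrac12(1-z_0t)\quad(0\le t\le1).
\end{equation}

The two slanted sides are $z=z_0+s(1\pm i)$ with $s=r/\sqrt2\in[0,2]$. There,
$|z|\ge z_0(1+s)\ge z_0e^{s/2}\ge z_0e^{r/15}$, and
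\[
|1-zt|^2=(1-z_0t-st)^2+(st)^2\ge\tfrac12(1-z_0t)^2 .
\]
On the other sides, $|z|\ge2\ge e^{r/15}$. On the horizontal sides, $|1-zt|$ is
at least the distance from $1$ to the line through $0$ and $z$, which is
$|\operatorname{Im}z|/|z|\ge2/\sqrt{13}$. On the left side, $|1-zt|\ge1$. Since
$z_0^{-K}\le4$, this proves \eqref{eq:geom}. In particular, on $\Gamma$,
\begin{equation}\label{eq:D}
|z|\ge\tfrac12,\qquad \|D_z\|\le2,\qquad |1-z|\ge\frac1{2K}.
\end{equation}

\emph{Step 3: growth along the contour.}
Lemma~\ref{lem:fejer}(ii) gives $b\,p(b)/(1-z_0p(b))\le4/\theta$, and we also have
$\|W\|\le K$. By Assumption~\ref{as:one} and $KP^2\gamma\le L$,
\[
\|F\|^2\le\Lambda\chi\Big(\frac4\theta+\gamma K\Big)
\le\frac{17\Lambda\chi L}{P^2}=17c_0K^2 .
\]
This is where the sketch acts as a preconditioner: the bound involves $K$ and not
$T$. Our choice of $c_0$ gives $4\|F\|\le K/30$.

By \eqref{eq:uv}, $u'=-z^{-1}F\tp D_z(Fv)$ and $(Fv)'=Fu$. Thus, by
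\eqref{eq:D}, the derivative of the vector $(u,Fv)$ along $\Gamma$ has norm at
most $(K/30)\|(u,Fv)\|$. Gr\"onwall's inequality and \eqref{eq:init} give
$\|(u,Fv)\|\le\sqrt R\,e^{Kr/30}$. Integrating $v'=u$ and using $\sqrt R\le K$
gives $\|v\|\le32e^{Kr/30}$. Since $w=v/z$, \eqref{eq:geom} now yields
\begin{equation}\label{eq:int}
\oint_\Gamma\|w\|\,\frac{|dz|}{|z|^K}\le\frac{C_1}{K},\qquad
\oint_\Gamma\|Fw\|\,\frac{|dz|}{|z|^K}\le\frac{C_1\sqrt R}{K}.
\end{equation}

\emph{Step 4: a bound for fixed $\xi$.}
Let $\bar d=(I-z_0\Pi)^{-1}(I-\Pi)d$. By Lemma~\ref{lem:ode} and Cauchy's
formula,
\begin{equation}\label{eq:cauchy}
a\tp H^{1/2}e^{(T+1)}=\frac1{2\pi i}\oint_\Gamma
w\tp H^{1/2}D_z\Big(We^{(1)}+\frac{\bar d}{1-z}\Big)\frac{dz}{z^K}.
\end{equation}
The first part of the integrand is
$\Lambda^{-1/2}(Fw)\tp D_zW^{1/2}e^{(1)}$. By \eqref{eq:int} and
$R,\|W\|\le K$, it contributes at most $C_2\Lambda^{-1/2}\|e^{(1)}\|$.

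For the second part, let $b_j$ be the eigenvalues of $B$, and let $d_j$ and
$\bar d_j$ be the coordinates of $d$ and $\bar d$ in an orthonormal eigenbasis.
Define
\[
\Psi(b)=\min\Big\{\chi(b+\gamma),\ \frac R\Lambda\cdot\frac{1-p(b)}{p(b)}\Big\},
\]
where the second entry is $+\infty$ if $p(b)=0$. Write $\bar d=d'+d''$, where
$d'$ contains the coordinates at which the first entry attains the minimum. Since
$1-p\le1-z_0p$,
\[
|\bar d_j|\le|d_j|,\qquad
\frac{1-z_0p(b_j)}{p(b_j)}\,\bar d_j^{\,2}\le\frac{1-p(b_j)}{p(b_j)}\,d_j^2
\quad\text{if }p(b_j)>0 .
\]
By Assumption~\ref{as:one} and \eqref{eq:D},
\[
|w\tp H^{1/2}D_zd'|\le2\|w\|\sqrt{\chi\,(d')\tp(B+\gamma I)d'},\qquad
|w\tp H^{1/2}D_zd''|\le2\Lambda^{-1/2}\|Fw\|\,\|W^{-1/2}d''\|,
\]
where $W$ is inverted on its range. The factor $|1-z|^{-1}\le2K$ cancels the
factor $1/K$ in \eqref{eq:int}. Hence the second part of \eqref{eq:cauchy}
contributes at most $C_3(\sum_j\Psi(b_j)d_j^2)^{1/2}$. Taking the supremum over
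$a$ gives, for every $\xi$,
\begin{equation}\label{eq:fixed}
E(x^{(T+1)})\le C_4\Big(\frac{\|e^{(1)}\|^2}{\Lambda}
+\sum_j\Psi(b_j)d_j^2\Big).
\end{equation}

\emph{Step 5: averaging over $\xi$.}
Fix $b\in[0,L]$, and put $\nu=P\sqrt{b/L}$ and $\varepsilon=\sqrt{R/c_0}/K$. Then
$R\theta/\Lambda\le\chi\varepsilon^2$.

If $\nu\le1$, then $\theta b\le1$. Lemma~\ref{lem:fejer}(iii) gives
$\Psi(b)\le\chi b\varepsilon^2/2\le\chi b\sqrt R/(c_0K)$.

If $\nu>1$, then $\gamma\le L/(KP^2)\le b$. Lemma~\ref{lem:fejer}(i) gives
\[
\Psi(b)\le2\chi b\min\Big\{1,\frac{\varepsilon^2}{\sin^2\psi}\Big\},\qquad
\psi=P\arcsin(\xi\sqrt{b/L}).
\]
Since $d\psi/d\xi\ge\nu$, the density of $\psi$ is at most $2/\nu$. Its range
lies in $[0,\pi\nu/2]$, which is covered by $\lceil\nu/2\rceil\le\nu$ intervals
of length $\pi$. Using $\sin\psi\ge2\psi/\pi$ on $[0,\pi/2]$,
\[
\int_0^\pi\min\Big\{1,\frac{\varepsilon^2}{\sin^2\psi}\Big\}d\psi
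\le2\int_0^\infty\min\Big\{1,\frac{\pi^2\varepsilon^2}{4\psi^2}\Big\}d\psi
=2\pi\varepsilon .
\]
Therefore $\Ex\Psi(b)\le8\pi\chi b\varepsilon$.

In both cases, $\Ex\Psi(b)\le C_5\chi b\sqrt R/K$. Insert this in
\eqref{eq:fixed}, and use $\sum_jb_jd_j^2=2\Delta$ and \eqref{eq:beta}. This
proves \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}

The idea is to take exact steps so short that the iterate stays near $\tilde x$,
where the SGUs are linear, and to amplify their combined effect at the end.

\emph{Step 1: a sparse quadrature.}
We need a discrete form of the approximation of powers by exponential sums
\cite{bm}. We claim that there are weights $\omega_0,\ldots,\omega_{I-1}\ge0$, of
which $O(\log(1/\epsilon)\log(\kappa/\epsilon))$ are nonzero, such that
\begin{equation}\label{eq:quad}
\phi(b)=b^3\sum_i\omega_i\Big(1-\frac b{2L}\Big)^i
\quad\text{satisfies}\quad|\phi(b)-1|\le\epsilon\ \text{ on }[\mu,L].
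\end{equation}

Put $t=b/(2L)$ and start from $t^{-3}=\sum_{i\ge0}\binom{i+2}2(1-t)^i$. The terms
with $i\ge I$ sum to at most
$(1-t)^{I/2}(1-\sqrt{1-t})^{-3}\le8e^{-tI/2}t^{-3}$. Choose a power of two
$I=O(\kappa\log(1/\epsilon))$ that makes this at most $\epsilon t^{-3}/2$, and
discard these terms.

Keep the term $i=0$. On each dyadic range $D\le i<2D$, the coefficients have
total mass at most $4D^3$. By Carath\'eodory's theorem for cones, they can be
replaced by nonnegative coefficients on at most $q$ indices of the same range,
with the same moments of orders $0,\ldots,q-1$. Let $s=-\log(1-t)\ge t$. Taylor
expansion of $i\mapsto e^{-si}$ about $3D/2$ bounds the resulting change by
\[
8D^3\frac{(Ds/2)^qe^{-Ds}}{q!}
\le8\cdot2^{-q}s^{-3}\,\frac{(q+4)!}{q!}\min\Big\{Ds,\frac1{Ds}\Big\}.
\]
Here we used $z^je^{-z}\le j!$ for $z\ge0$. The sum over dyadic $D$ is at most
$32(q+4)^42^{-q}t^{-3}$, which is at most $\epsilon t^{-3}/2$ for some
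$q=O(\log(1/\epsilon))$. At most $1+q\log_2I$ coefficients remain. Dividing them
by $(2L)^3$ gives \eqref{eq:quad}.

\emph{Step 2: the schedule.}
Every SGU with step size $\eta$ uses the threshold $\tau\eta$, and every OGU uses
the threshold $0$. Schedule $N$ has three phases.
\begin{enumerate}
\item Perform $N$ SGUs with step size $1/(2L)$.
\item For $i=I-1,\ldots,0$, do the following. If $\omega_i>0$, perform an OGU with
step size $\omega_i/N^2$ and then an SGU with step size $1/N$. Next, if $i>0$,
perform an SGU with step size $1/(2L)$.
\item Perform two SGUs with step size $N$.
\end{enumerate}

\emph{Step 3: the local form of an SGU.}
Let $\sigma=\operatorname{sign}(\tilde x_\Omega)$, so that
$\nabla_\Omega g(\tilde x)=-\tau\sigma$. Apply an SGU with step size $\eta$ at
$\tilde x+u$. A coordinate $j\notin\Omega$ becomes zero whenever
\begin{equation}\label{eq:off}
|u_j|/\eta+|(Bu)_j|\le\tau-|\nabla_jg(\tilde x)| .
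\end{equation}
The right-hand side is positive. On $\Omega$, the output is
\begin{equation}\label{eq:on}
\mathcal S_{\tau\eta}(x^++\tau\eta\sigma),\qquad
x^+=(\tilde x+u-\eta Bu)_\Omega .
\end{equation}
Its $j$th entry is $x_j^+$ if $\sigma_jx_j^+\ge0$, and it is zero if
$-2\tau\eta\le\sigma_jx_j^+<0$.

\emph{Step 4: the limit.}
Fix the instance and let $N\to\infty$. All minimizers of the sketched LASSO have
the same value of $SAx$, and hence the same gradient of $g$. They are therefore
supported on $\Omega$, and $B_\Omega\succ0$ makes $\tilde x$ unique. ISTA with
step size $1/(2L)$ converges to it \cite{ddd}. By \eqref{eq:off} and
\eqref{eq:on}, the deviation $u=x-\tilde x$ is eventually supported on $\Omega$
and multiplied by $I-B_\Omega/(2L)$ at each step. Thus $u=o(N^{-2})$ after
phase 1.

Phase 2 has a fixed number of updates, and by induction $u=O(N^{-2})$ throughout
it. The OGU with index $i$ adds $-\omega_iN^{-2}\nabla f(\tilde x)+O(N^{-4})$ to
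$u$. In the following SGU, the left-hand side of \eqref{eq:off} is $O(1/N)$. That
update therefore removes all entries outside $\Omega$ and changes $u_\Omega$ by
$O(N^{-3})$. Exactly $i$ SGUs with step size $1/(2L)$ follow. At the end of
phase 2, $u$ is supported on $\Omega$, and
\[
N^2u_\Omega\to-\sum_i\omega_i\Big(I-\frac{B_\Omega}{2L}\Big)^i
\nabla_\Omega f(\tilde x)=-\phi(B_\Omega)B_\Omega^{-3}\nabla_\Omega f(\tilde x).
\]

The first SGU of phase 3 maps $u_\Omega$ to $(I-NB_\Omega)u_\Omega=O(1/N)$. Hence
\eqref{eq:off} holds in both updates of this phase. In the last update, the
vector $x^+$ in \eqref{eq:on} is $\tilde x_\Omega+(I-NB_\Omega)^2u_\Omega$, which
converges to
\[
\bar x_\Omega=\tilde x_\Omega-\phi(B_\Omega)B_\Omega^{-1}\nabla_\Omega f(\tilde x).
\]
Since $\tau N\to\infty$, \eqref{eq:on} gives the limit stated in the theorem.

Finally, $\nabla_\Omega f(\tilde x)=H_\Omega(\tilde x-x^\circ)_\Omega$. With
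$M=B_\Omega^{-1/2}H_\Omega B_\Omega^{-1/2}$,
\[
B_\Omega^{1/2}(\bar x-x^\circ)_\Omega
=\big(I-\phi(B_\Omega)M\big)B_\Omega^{1/2}(\tilde x-x^\circ)_\Omega .
\]
By \eqref{eq:quad},
$\|I-\phi(B_\Omega)M\|\le\|I-M\|+\epsilon\|M\|\le\delta+2\epsilon$.
\hfill$\square$

\end{document}
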